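# Learning to price under the extended Monge property

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller offers $m$ items to buyers who purchase at most one item each. If the matrix of buyer benefits has the extended Monge property, and all benefits and demands are known, optimal prices can be computed with a dynamic program due to Günlük. We ask how much revenue is lost when the seller knows only the order of the items, and has to learn by posting prices to $T$ independent random buyers and watching what they buy.

For benefits in $[0,1]$ with the extended Monge property, we give an algorithm whose expected loss is $O(T^{2/3}\log^4(mT))$, whatever the number of buyer types. This is optimal up to the logarithmic factor, because a loss of order $T^{2/3}$ is unavoidable for a single item. We also show that if the items are ordered but the other assumptions are dropped, then no bound of the form $\mathrm{poly}(m)\,T^{1-c}$ with $c>0$ is possible.

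## 1 Introduction

In the product line pricing problem, a seller chooses prices for substitutable items, and each buyer takes the item for which his benefit exceeds the price by the most. The problem is NP-hard in general. Günlük [8] solves it in polynomial time when the benefits have the *extended Monge property*: buyers agree on a ranking of the items, and they can themselves be ranked by how much they value every step up in quality.

That algorithm needs the size of every customer segment and its benefit for every item. A phone company, to take the application suggested in [8], has neither. It can change its tariff and count the subscriptions to each plan, and it pays for such experiments in lost revenue. We ask whether the structure that makes prices easy to compute also makes them cheap to learn.

Formally, let $I=\{1,\dots,n\}$ be the set of buyer types and $J=\{1,\dots,m\}$ the set of items. Type $i$ has benefit $B_{i,j}\in[0,1]$ for item $j$ and demand $D_i>0$, where $\sum_i D_i=1$. Buying nothing is represented by an item $m+1$ with benefit and price zero. Given prices $P\in R^m_+$, type $i$ chooses the item $\alpha(i)$ of smallest index that maximizes $B_{i,j}-P_j$. For the ordered items considered here, this is the tie-breaking rule of [8]. Put

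$$\mathrm{Rev}(P)=\sum_{i\in I}D_iP_{\alpha(i)},\qquad z=\max_P \mathrm{Rev}(P).$$

The seller knows $m$, the order of the items and the number of periods $T\ge2$. He does not know $n$, $B$ or $D$. In each period he posts a price vector, a buyer is drawn independently from $D$, and the seller sees only the chosen item. The *loss* of a period with prices $P$ is $z-\mathrm{Rev}(P)$, and the *regret* is the expected total loss.

Our main result (Theorem 10) is that regret $O(T^{2/3}\log^4(mT))$ can be achieved under the extended Monge property. No smoothness, concavity or bound on $n$ is needed. With probability $9/10$, the same algorithm finds prices with revenue at least $z-\varepsilon$ after $\varepsilon^{-3}\,\mathrm{polylog}(m/\varepsilon)$ buyers. In contrast, if only the items are ordered, then for every fixed integer $\nu\ge1$ the regret can be $\Omega(T^{1-2/\nu})$ with $O(T^{1/\nu})$ items (Theorem 12).

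For a single item, the optimal regret is of order $T^{2/3}$ [11, 4] and the number of buyers needed is of order $\varepsilon^{-3}$ [14], both up to logarithms. Our result says that a whole Monge product line can be learned at the same rates.

The earlier results we know for several items need more information or pay polynomially for the size of the problem. Chen, Huh and Kandasamy [6] obtain regret $\tilde O(n\sqrt T)$ for ordered items, when $B$ is known and buyers reveal their type on purchase. Teng and Wang [16] use $\tilde O(m^2/\varepsilon^3)$ buyers when the benefits for different items are independent. Balcan and Beyhaghi [2] learn menus of two-part tariffs and lotteries, with bounds that grow with the length of the menu. With full information, ordered items admit an approximation scheme [5]. Lotteries can make a buyer's choice more informative [7], but as in [8] we allow only item prices.

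The difficulty is that one wrong price can empty the market for many other items and so conceal whether their prices are right. We show that wherever a price still needs correcting, some nearby price can be corrected, and that the larger the disturbance, the fewer buyers this takes.

Section 2 recalls the assumptions and their consequences. Section 3 solves a restricted problem in which the market shares are prescribed. Section 4 removes this restriction, and Section 5 gives the lower bounds.

## 2 Monge property and basic results

The matrix $B$ has the *extended Monge property* [8] if the following hold wherever the indices are in range.

**Assumption 1.** $B_{i,j}-B_{i,j+1}\ge B_{i+1,j}-B_{i+1,j+1}$.

**Assumption 2.** $B_{i,j}\ge B_{i,j+1}$.

**Assumption 3.** $B_{i,j}\ge B_{i+1,j}$.

We assume all three until Section 5.

### 2.1 Types and menus

We describe a buyer by his rank. For $u\in(0,1]$, *type $u$* is the type $i$ with $D_1+\dots+D_{i-1}<u\le D_1+\dots+D_i$. For $u\le0$ it is type $i=1$. A random buyer then corresponds to a uniform $u\in(0,1]$.

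For $j\in J$, let $d_j(u)=B_{i,j}-B_{i,j+1}$ for this $i$. By the assumptions, each $d_j$ is non-negative and non-increasing, and $\sum_jd_j(u)\le1$. A *block* is a non-empty set $S$ of consecutive elements of $J$, and $d_S=\sum_{j\in S}d_j$.

A *menu* is a list $S_1,\dots,S_r$ of consecutive blocks, the last of which ends at $m$. To post it with *surcharges* $\delta_1,\dots,\delta_r$ is to price the first item of $S_l$ at $\delta_l+\dots+\delta_r$, and to price all other items of $J$ at $2$, so that nobody buys them.

We call the first item of $S_l$ *option $l$*, and item $m+1$ *option $r+1$*. For type $u$, the utility of option $l$ minus that of option $l+1$ is $d_{S_l}(u)-\delta_l$. Let $Q_l$ be the probability that a buyer chooses one of the options $1,\dots,l$.

The next two propositions restate the no-crossing property and the revenue formula of [8]. They are also standard in nonlinear pricing [13, 17].

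**Proposition 1** *Type $u\in(0,1]$ chooses one of the options $1,\dots,l$ if and only if $u\le Q_l$, and the revenue is $\sum_l\delta_lQ_l$. If $0\le q_1\le\dots\le q_r\le 1$ and $\delta_l\le d_{S_l}(q_l)$ for all $l$, then $Q_l\ge q_l$ for all $l$.*

**Proof.** If type $u$ weakly prefers an option to a later one, then so does every type $u'<u$. The chosen option is therefore non-decreasing in $u$, which gives the first claim. A buyer pays $\delta_l$ exactly when he chooses one of the first $l$ options, which gives the revenue. Finally, a type $u\le q_l$ has $d_{S_s}(u)\ge\delta_s$ for all $s\ge l$, so he weakly prefers option $l$ to every later option. ■

**Proposition 2** *There are $0\le q_1\le\dots\le q_m\le1$ with $z\le\sum_jq_jd_j(q_j)$.*

**Proof.** Take optimal prices, and regard the items of $J$ that have a buyer as the options of a menu. Type $Q_l$ chooses option $l$, so $\delta_l\le d_{S_l}(Q_l)$. Put $q_j=Q_l$ for $j\in S_l$, and $q_j=0$ for the indices before $S_1$. ■

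### 2.2 Parameters and accurate batches

Our algorithms depend on a power of two $k\ge2$. Throughout,

$$\theta=1/k,\qquad \Lambda=\lceil\log_2(2mk)\rceil,\qquad \lambda=10\Lambda,\qquad \gamma=1/(mk)^2,\qquad \tau=m\gamma .$$

Thus $m\tau=\theta^2$. We write $x^+=\max\{x,0\}$. All hidden constants in Sections 3 and 4 are absolute.

The algorithms hold prices fixed for a *batch* of buyers. For each batch we define an event, called *accuracy*, that fails with probability at most $e^{-19\Lambda}$ given the prices and the length of the batch. In an *idealized run*, once the prices and the length are chosen, the buyers are drawn conditionally on accuracy. We analyze idealized runs, and return to real ones in the proof of Theorem 10.

## 3 A search algorithm for prescribed market shares

In this section we are given a menu $S_1,\dots,S_r$, a precision $\eta>0$, and *targets* $t_1<\dots<t_r$ for the shares $Q_l$. Writing $a_l=t_l-\eta$ and $b_l=t_l+\eta$, we assume

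$$0\le a_1<b_1\le a_2<b_2\le\dots\le a_r<b_r\le1 .$$

We are also given *guesses* $g_l\ge0$ with $\sum_lg_l\le2$. For every $l$ we want a number that lies between $d_{S_l}(b_l)$ and $d_{S_l}(a_l)+\tau$.

For $r=1$ this is noisy binary search [9], which takes about $\eta^{-2}$ buyers. We show that all $r$ searches together take about as many, although they interfere with each other. Prices that induce a prescribed demand are found by a gradient method in [15], for the purpose of maximizing welfare. Our method is combinatorial. It borrows doubling search from [3], and the idea of dividing time equally among all run lengths from [12].

The algorithm keeps an interval $[lo_l,hi_l]$ for each index $l$. The index is *closed* if $hi_l-lo_l\le\gamma$, and *open* otherwise.

**Algorithm 1**

---

Set $[lo_l,hi_l]=[0,2]$ for all $l$. While some index is open, perform the following *round*.

1. For closed $l$, put $\delta_l=lo_l$. For open $l$, put
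$$\delta_l=\max\Big\{\tfrac12(lo_l+hi_l),\ \ g_l-2(g_l-hi_l)^+-\gamma\Big\}.$$
2. Draw $N\in\{1,\dots,\lceil16\lambda/\eta^2\rceil\}$ so that $\Pr[N\ge x]=1/x$ for every $x$ in this set. Post the menu to $N$ buyers. Let $\hat Q_l$ be the fraction who choose one of the options $1,\dots,l$, and let $\rho=\sqrt{\lambda/N}$.
3. Update all open indices $l$ simultaneously:
   * (a) If option $l+1$ was observed in this round and $\hat Q_l+\rho<b_l$, set $hi_l=\delta_l$.
   * (b) Otherwise, if some option $c\le l$ was observed in this round such that $c,\dots,l-1$ are closed and $\hat Q_c-\rho\ge a_l$, set $lo_l=\delta_l$.

Return $v_l=hi_l$ for all $l$.

---

A round is accurate if $|\hat Q_l-Q_l|\le\rho$ for all $l$. By Hoeffding's inequality, this fails with probability at most $2me^{-2\lambda}\le e^{-19\Lambda}$.

**Proposition 3** *If $l$ is closed, then $d_{S_l}(b_l)\le hi_l\le d_{S_l}(a_l)+\tau$, and no type $u\le a_l$ chooses option $l+1$.*

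**Proof.** We show that the following hold for every $l$ at all times.

(i) $d_{S_l}(b_l)\le hi_l$.

(ii) For some $c\le l$, the indices $c,\dots,l-1$ are closed and $\sum_{s=c}^l d_{S_s}(a_l)\ge\sum_{s=c}^l lo_s$.

Both hold initially, with $c=l$. If rule (a) is applied, then $Q_l<b_l$ and option $l+1$ has a positive share. The types just above $Q_l$ choose it, so $d_{S_l}(b_l)<\delta_l$. This preserves (i).

If rule (b) is applied, then type $Q_c\ge a_l$ chooses option $c$. Hence type $a_l$ weakly prefers option $c$ to option $l+1$. This gives (ii) for the new $lo_l$. It stays true because closed indices never change.

Now let $l$ be closed. For $c\le s<l$ we have $a_l\ge b_s$, so (i) gives $d_{S_s}(a_l)\le hi_s\le lo_s+\gamma$. Then (ii) gives $lo_l\le d_{S_l}(a_l)+(r-1)\gamma$, and so $hi_l\le d_{S_l}(a_l)+\tau$. By (ii) again, every type $u\le a_l$ weakly prefers option $c$ to option $l+1$. ■

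The *shortfall* of a round is $\sigma=\sum_lg_l\,(t_l-Q_l-2\eta)^+$.

**Proposition 4** *Each index is updated at most $L=O(\Lambda)$ times. The prices of every round have revenue at least*

$$\sum_lg_lt_l-2\sum_l(g_l-v_l)^+-\tau-4\eta-\sigma. \tag{1}$$

**Proof.** For open $l$ we have $lo_l<\delta_l<hi_l$. An update at least halves $hi_l-lo_l$, unless it sets $hi_l$ to the second term of the maximum in Step 1. In that case it changes $x=(g_l-hi_l)^+$ to $2x+\gamma$. Since $x$ never decreases and $x\le2$, each kind of update occurs $O(\log(2/\gamma))$ times.

We always have $hi_l\ge v_l$, and $lo_l\ge v_l-\gamma$ once $l$ is closed. Therefore $\delta_l\ge g_l-2(g_l-v_l)^+-\gamma$ in every round. The revenue $\sum_l\delta_lQ_l$ is thus at least $\sum_lg_lQ_l-2\sum_l(g_l-v_l)^+-\tau$. Finally, $\sum_lg_lQ_l\ge\sum_lg_lt_l-4\eta-\sigma$. ■

The next proposition is the main step. Progress may be blocked at a given index, but it is then available at some distance of order $\Delta$, and a sampling error of order $\Delta$ is small enough to make it.

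**Proposition 5** *Suppose that at the start of a round, $l$ is open or $t_l-Q_l\ge2\eta$. Then there is a number $\Delta$, determined before $N$ is drawn, such that*

$$\max\{2\eta,\ t_l-Q_l\}\le\Delta\le1$$

*and, if $\rho\le\Delta/8$, the round updates an index $s'$ with $|t_{s'}-t_l|\le5\Delta$.*

**Proof.** Put $e_s=|t_s-Q_s|$ for open $s$, and $e_s=(t_s-Q_s)^+$ for closed $s$. Choose $s$ to maximize $e_s-|t_s-t_l|/2$. Note that $e_s\ge e_l+|t_s-t_l|/2$.

If $e_s\ge2\eta$, put $\Delta=e_s$ and call this the *large* case. Otherwise $e_l<2\eta$, so $l$ is open. We then replace $s$ by $l$, put $\Delta=2\eta$, and call this the *small* case. In both cases $\Delta$ lies in the stated range, $|t_s-t_l|\le2\Delta$, and

$$e_{s'}\le\Delta+|t_{s'}-t_s|/2\quad\text{for all } s'. \tag{2}$$

Let $\rho\le\Delta/8$. It suffices to find an updated index $s'$ with

$$e_{s'}\ge|t_{s'}-t_s|-2\rho. \tag{3}$$

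Indeed, (2) and (3) give $|t_{s'}-t_s|\le2\Delta+4\rho\le3\Delta$.

*Suppose first that $Q_s\ge t_s$.* Then $s$ is open. Moreover $Q_s-2\rho>a_s\ge0$, since $Q_s=t_s+\Delta$ in the large case and $2\rho\le\eta/2$ in the small case. So one of the options $1,\dots,s$ is observed. Let $c$ be the last such option, and let $s'$ be the first open index with $s'\ge c$.

We have $s'\le s$ and $\hat Q_c=\hat Q_{s'}=\hat Q_s$. Hence $\hat Q_c-\rho\ge Q_s-2\rho\ge a_{s'}$, and $s'$ is updated by one of the two rules. Also $Q_{s'}\ge Q_s-2\rho\ge t_s-2\rho$, which gives (3).

*Suppose next that $Q_s<t_s$.* In the large case $Q_s+2\rho\le t_s-3\Delta/4<a_s$. In the small case $Q_s+2\rho<b_s$. In either case $\hat Q_s<1$, so an option after $s$ is observed. Let $s'+1$ be the first such option. Then $s'\ge s$, $\hat Q_{s'}=\hat Q_s$, and

$$Q_{s'}\le\hat Q_{s'}+\rho\le Q_s+2\rho<b_{s'} .$$

This gives (3), and shows that rule (a) applies to $s'$ if $s'$ is open.

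In the small case with $s'=s$, we already know that $s'$ is open. In every other case $Q_{s'}<a_{s'}$, by the bounds on $Q_s+2\rho$ and because $b_s\le a_{s'}$ for $s'>s$. The types just above $Q_{s'}$ choose option $s'+1$, so $s'$ is open by Proposition 3. ■

**Theorem 6** *Under Assumptions 1, 2 and 3, an idealized run of Algorithm 1 has the following properties.*

*(a) The output satisfies $d_{S_l}(b_l)\le v_l\le d_{S_l}(a_l)+\tau$ for all $l$.*

*(b) For an absolute constant $C$ and every integer $x\ge1$, the number of rounds exceeds $xC\Lambda^2/\eta^2$ with probability at most $m2^{-x}$.*

*(c) The expected sum of the shortfalls of all rounds is $O(\Lambda^3/\eta)$.*

**Proof.** Part (a) is Proposition 3. For the other parts, fix $l$ and $p\in\{1,2\}$, and give each update of an index $s$ the weight $\max\{\eta,|t_s-t_l|\}^{-p}$. Targets are at least $2\eta$ apart. By Proposition 4, the total weight of all updates is therefore at most $2L/\eta^2$ for $p=2$, and at most $L(2+\ln m)/\eta$ for $p=1$.

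Consider a round to which Proposition 5 applies. The event $\rho\le\Delta/8$ has probability $1/\lceil64\lambda/\Delta^2\rceil\ge\Delta^2/(65\lambda)$. Given the past, the expected weight of the updates in this round is thus at least

$$\frac{\Delta^2}{65\lambda}\,(5\Delta)^{-p}. \tag{4}$$

For $p=2$, (4) is $\Omega(1/\Lambda)$ whatever $\Delta$ is. So the expected number of rounds in which $l$ is open is $O(\Lambda^2/\eta^2)$, and this holds from any reachable state. By Markov's inequality, each successive stretch of $O(\Lambda^2/\eta^2)$ rounds closes $l$ with conditional probability at least $1/2$. A union bound over $l$ gives (b).

For $p=1$, (4) is $\Omega(\Delta/\Lambda)$, and $\Delta\ge t_l-Q_l$. So the expected sum of $(t_l-Q_l-2\eta)^+$ over all rounds is $O(\Lambda^3/\eta)$. Multiplying by $g_l$ and summing over $l$ gives (c). ■

## 4 A learning algorithm under the extended Monge property

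We now have to choose the menu and the market shares. We keep upper bounds on the functions $d_S$ and select what would be optimal if these bounds were exact. This is the usual principle of optimism, see [1]. We then use Algorithm 1 to improve the bounds.

### 4.1 Reducing the set of items

We first obtain rough bounds. For a block $S=\{j,\dots,j'\}$, offer item $j$ at price $p$, item $j'+1$ at price $0$, and the other items of $J$ at price $2$. Type $u$ chooses item $j$ exactly when $d_S(u)\ge p$.

Post these prices to $2\lambda k$ buyers. Call the batch accurate unless $d_S(\theta)\ge p$ and nobody chooses $j$. Accuracy fails with probability at most $(1-\theta)^{2\lambda k}\le e^{-2\lambda}$. In an accurate batch, a sale of item $j$ shows $p\le d_S(0)$, and no sale shows $p>d_S(\theta)$. Bisection of $[0,1]$ therefore uses $O(k\Lambda^2)$ buyers to find a number $w_S$ with

$$d_S(\theta)\le w_S\le d_S(0)+\gamma. \tag{5}$$

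Compute $w_J$. Whenever $w_S>2\theta$ and $|S|>1$, split $S$ into two blocks of sizes as equal as possible and treat each in the same way. We call the blocks so treated *nodes*. They form a binary tree with at most $\Lambda$ levels, whose leaves partition $J$. Each leaf $S$ is a singleton or has $d_S(\theta)\le2\theta$.

A node that is split has $d_S(0)>\theta$, so at most $k$ nodes are split on each level. Building the tree thus takes $O(k^2\Lambda^3)$ buyers.

Let $G=\{\theta,2\theta,\dots,1-\theta\}$. A *plan* is a non-empty menu $S_1,\dots,S_r$ of nodes together with *values* $q_1\le\dots\le q_r$ in $G$, where no value is used more than $2\Lambda$ times.

**Proposition 7** *Some plan satisfies $\sum_lq_ld_{S_l}(q_l)\ge z-3\theta$.*

**Proof.** Take the numbers $q_j$ of Proposition 2 and round them down to $G\cup\{0\}$. As the $d_j$ are non-increasing, this reduces $\sum_jq_jd_j(q_j)$ by at most $\theta$.

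Let $q^-$ and $q^+$ be the smallest and largest rounded values on a leaf $S$. Since $q_j>q^-$ implies $q_j\ge\theta$,

$$\sum_{j\in S}q_jd_j(q_j)\le q^-d_S(q^-)+(q^+-q^-)\,d_S(\theta)\le q^-d_S(q^-)+2\theta\,(q^+-q^-).$$

The differences $q^+-q^-$ add up to at most $1$ over the leaves. Using $q^-$ throughout each leaf therefore costs at most $2\theta$.

The indices with a given value now form an interval of leaves. Such an interval is partitioned by the maximal nodes it contains, and there are at most two of these on each level. Discarding the indices with value $0$ leaves the required plan. If nothing is left, then $z\le3\theta$ and any plan will do. ■

### 4.2 The algorithm

A *window* is an interval $[x,x+\omega)\subseteq[0,1)$, where $\omega\in\{\theta,2\theta,4\theta,\dots,1\}$ and $x$ is a multiple of $\omega$. We keep a table with $U(S,q)\ge d_S(q)$ for every node $S$ and every $q\in G$.

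When a plan uses $S$ with value $q$, we measure $d_S$ just below $q$, and also below every window that contains $q$ and does not start at $0$. The second kind of measurement improves the table for many values at once.

**Algorithm 2**

---

Build the tree and set $U(S,q)=w_S$ for all $S$ and $q$. Then perform $k$ *epochs*, each consisting of the following steps.

1. Find a plan that maximizes $\sum_lq_lU(S_l,q_l)$. Put $g_l=U(S_l,q_l)$.
2. Call Algorithm 1 on its menu, with guesses $g_l$ and $\eta=\theta/(4\Lambda)$. The $p$-th node with value $q$ gets the target $q-\theta+(2p-1)\eta$. Let $v_l$ be the output. Put $f_l=\min\{g_l,v_l\}$ and set $U(S_l,q_l)=f_l$. The *error* of the epoch is $E=\sum_l(g_l-f_l)$.
3. For each $\omega\in\{2\theta,4\theta,\dots,1/2\}$, discard the nodes of the plan with $q_l<\omega$, and group the others by the window of width $\omega$ that contains $q_l$. If any nodes remain, do the following for $h=1,\dots,2\Lambda\omega k$.
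   * (a) Turn each group into at most three blocks: the union of the nodes before its $h$-th node, the $h$-th node, and the union of the nodes after it. Omit empty unions. A group with fewer than $h$ nodes becomes one block.
   * (b) Call Algorithm 1 on the resulting menu with $\eta=\omega/12$. The $p$-th block of the group of $[x,x+\omega)$ gets the target $x-\omega+(2p-1)\eta$. Its guess is the sum of $f_l$ over its nodes.
   * (c) If $S$ is the $h$-th node of the group of $[x,x+\omega)$ and its output is $v$, replace $U(S,q)$ by $\min\{U(S,q),v\}$ for all $q\ge x$.

Take an epoch with the smallest error, and return its menu with the surcharges $(f_l-\tau)^+$.

---

Step 1 is a dynamic program in the manner of [8]. Its state consists of the right end of the last node, the last value, and the number of times that value has been used.

The calls meet the requirements of Section 3. By (5), the guesses add up to at most $1+m\gamma\le2$. The intervals $[a_l,b_l]$ have disjoint interiors and appear in the right order. They lie in $[q-\theta,q]$ in Step 2 and in $[x-\omega,x-\omega/2]$ in Step 3. Theorem 6(a) therefore gives

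$$d_{S_l}(q_l)\le v_l\le d_{S_l}(q_l-\theta)+\tau \tag{6}$$

in Step 2, and $d_S(x)\le v\le d_S(x-\omega)+\tau$ in Step 3(c).

Together with (5), this shows that $U(S,q)\ge d_S(q)$ at all times. By Proposition 7, every epoch has

$$\sum_lq_lg_l\ge z-3\theta. \tag{7}$$

Moreover, after an epoch whose plan uses $S$ with a value in the window $W=[x,x+\omega)$,

$$U(S,q)\le d_S(x-\omega)+\tau\quad\text{for all } q\in W\cap G. \tag{8}$$

For $x=0$ this follows from (5). For $x>0$ it follows from Step 2 if $\omega=\theta$, and from Step 3 otherwise.

**Proposition 8** *The errors of all epochs add up to at most $4\Lambda^2+1$.*

**Proof.** For a node $S$ and a window $W=[x,x+\omega)$, let $\phi(S,W)=d_S(x-\omega)-d_S(x+\omega)$. The sum of $\phi(S,W)$ over the windows of one width is at most $2d_S(0)$. The sum of $d_S(0)$ over the nodes of one level is at most $1$. There are at most $\Lambda$ widths and $\Lambda$ levels, so

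$$\sum_{S,W}\phi(S,W)\le2\Lambda^2 .$$

Consider a term $g_l-f_l=(g_l-v_l)^+$ of an error, with node $S=S_l$ and value $q=q_l$. There are three cases.

(i) The node $S$ is in no earlier plan. By (5) and (6), the term is at most $\phi(S,[0,1))+\tau$. This happens at most once for each $S$.

(ii) The node $S$ was used before, but never with value $q$. Let $W$ be the smallest window that contains $q$ and an earlier value of $S$. By (6) and (8), the term is at most $\phi(S,W)+\tau$. Before this epoch only one half of $W$ contained a value of $S$, and afterwards both halves do. So this happens at most once for each pair $(S,W)$.

(iii) The node $S$ was used before with value $q$. The epoch lowers $U(S,q)$ by at least the term. After the first use, $U(S,q)$ lies between $d_S(q)$ and $d_S(q-\theta)+\tau$. So all such terms for $(S,q)$ together are at most $\phi(S,[q,q+\theta))+\tau$.

Each $\phi(S,W)$ has been charged at most twice. There are at most $km$ terms, and $km\tau\le1$. ■

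**Proposition 9** *An idealized run of Algorithm 2 returns prices with revenue at least $z-O(\Lambda^2/k)$. It uses $O(k^3\Lambda^6)$ buyers in expectation, and its expected total loss is $O(k^2\Lambda^8)$.*

**Proof.** *The returned prices.* By (6), the returned surcharges are at most $d_{S_l}(q_l-\theta)$. By Proposition 1 and (7), their revenue is at least

$$\sum_l(f_l-\tau)^+(q_l-\theta)\ge z-E-6\theta .$$

For the selected epoch, $E\le(4\Lambda^2+1)/k$ by Proposition 8.

*The number of buyers.* Algorithm 1 is called $O(k^2\Lambda)$ times. Let $Z$ be the maximum, over all calls, of $\eta^2$ times the number of rounds. By Theorem 6(b) and a union bound, the expectation of $Z$ is $O(\Lambda^3)$.

In one epoch, Step 2 has $O(Z\Lambda^2k^2)$ rounds. The calls of Step 3 for a given $\omega$ have $O(Z\Lambda k/\omega)$ rounds in total. An epoch therefore has $O(Z\Lambda^2k^2)$ rounds, and the expected number of rounds in the whole run is $O(k^3\Lambda^5)$. Given the past, a round has expected length $\sum_x\Pr[N\ge x]=O(\Lambda)$. This gives the bound on the number of buyers.

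*The loss.* Building the tree loses $O(k^2\Lambda^3)$. The loss per period in a round is non-negative and is determined before $N$ is drawn. It therefore suffices to show that the sum of this quantity over all rounds has expectation $O(k^2\Lambda^7)$.

In Step 2 the targets satisfy $t_l\ge q_l-\theta$. By (1) and (7), the loss per period is at most

$$2E+O(\theta)+\sigma. \tag{9}$$

Now consider a call in Step 3. The block that contains $S_l$ has a target larger than $q_l-2\omega$, and the discarded nodes have $q_l-2\omega<0$. The first sum in (1) is thus at least

$$\sum_lf_l(q_l-2\omega)\ge z-3\theta-E-4\omega .$$

The upper end $b$ of the target interval of a block satisfies $b\le x-\omega/2\le q_l-\theta$ for each of its nodes. By Theorem 6(a) and (6), its output is at least the sum of $f_l-\tau$ over these nodes. The second sum in (1) is thus at most $m\tau$, and the loss per period is at most

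$$E+O(\omega)+\sigma. \tag{10}$$

We add up (9) and (10) over all rounds.

* The terms in $E$ contribute $O(Z\Lambda^2k^2)$ times the sum of the errors. By Proposition 8 this is $O(Z\Lambda^4k^2)$.
* The terms $O(\theta)$ contribute $O(Z\Lambda^2k)$ per epoch, and the terms $O(\omega)$ contribute $O(Z\Lambda k)$ per epoch and width. The total is $O(Z\Lambda^2k^2)$.
* By Theorem 6(c), the expected shortfall of an epoch is $O(\Lambda^4k)$ in Step 2. In Step 3 it is $2\Lambda\omega k\cdot O(\Lambda^3/\omega)=O(\Lambda^4k)$ for each width. The total is $O(\Lambda^5k^2)$.

As the expectation of $Z$ is $O(\Lambda^3)$, the proof is complete. ■

**Theorem 10** *Suppose that the benefits lie in $[0,1]$ and have the extended Monge property, and that the seller knows only $m$ and the order of the items.*

*(a) For a given horizon $T$, a randomized algorithm achieves regret $O(T^{2/3}\log^4(mT))$, using a number of arithmetic operations polynomial in $m$ and $T$.*

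*(b) For a given $\varepsilon\in(0,1/2]$, a randomized algorithm uses $O(\varepsilon^{-3}\log^{12}(m/\varepsilon))$ buyers and, with probability at least $9/10$, returns prices with revenue at least $z-\varepsilon$.*

**Proof.** An idealized run can be generated by drawing each batch in the real way and, if it is not accurate, redrawing its buyers until it is. This run agrees with a real run unless some first draw is inaccurate. By Proposition 9, that has probability $O(k^3\Lambda^6e^{-19\Lambda})=O(k^{-10})$.

(a) If $T\le\log_2^{12}(mT)$, the bound is trivial. Otherwise let $k\ge2$ be the smallest power of two with $k\ge T^{1/3}/\log_2^2(mT)$. Then $T\le k^6$ and $\Lambda=O(\log(mT))$. Run Algorithm 2, and if it ends before period $T$, post its output in the remaining periods. The loss of a period lies in $[0,1]$, so the regret is at most

$$O(k^2\Lambda^8)+T\cdot O(\Lambda^2/k)+T\cdot O(k^{-10})=O\big(T^{2/3}\log^4(mT)\big).$$

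(b) Take $k$ of order $\varepsilon^{-1}\log^2(m/\varepsilon)$, with a sufficiently large constant. Abandon the run if it uses more than twenty times the bound on the expected number of buyers in Proposition 9. By Markov's inequality, the probability of failure is at most $1/20+O(k^{-10})\le1/10$. ■

## 5 Lower bounds

Cesa-Bianchi, Cesari and Perchet [4, Theorem 1], building on Kleinberg and Leighton [11], prove the following for a single item. If $n\ge3$ and $T\ge n^3$, then every algorithm has regret $\Omega(\sqrt{nT})$ on some instance with $n$ types and benefits in $[0,1]$.

Take $n=\lfloor T^{1/3}\rfloor$, sort the types, and append $m-1$ items of benefit zero. The resulting matrix has the extended Monge property, and the new items give neither revenue nor information. Together with Theorem 10, this proves the following.

**Corollary 11** *For every $m$ and every $T\ge27$, the best possible worst-case regret for extended Monge benefits in $[0,1]$ is $\Omega(T^{2/3})$ and $O(T^{2/3}\log^4(mT))$.*

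We finally show that an order on the items, which is enough for an approximation scheme when the data are known [5], is not enough here. The construction hides a parity, as in lower bounds for statistical queries [10].

**Theorem 12** *Let $\nu\ge1$ be an integer and suppose $\binom m\nu\ge2^{\nu+3}T$. For every algorithm there is an instance with $m$ items and benefits in $[0,1]$, satisfying Assumption 2, on which the regret is at least $4^{-\nu-2}\,T/m^2$.*

**Proof.** Let $\beta=2^{-\nu-1}/m$, $\mu=\beta/(2m)$ and $y_j=1-(j-1)\beta$. There are three kinds of buyers.

* For each $j\in J$, an *anchor* with demand $1/(2m)$ has benefit $y_j$ for items $1,\dots,j$ and benefit $0$ for the others.
* *Set buyers* have total demand $\mu$. The one with set $V\subseteq J$ has benefit $y_j-2^{-\nu}\beta$ for $j\in V$, and $y_j-\beta$ for $j\notin V$.
* The remaining demand belongs to a buyer whose benefits are all zero.

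Assumption 2 holds. In instance $0$, the set $V$ is uniform. For each $A\subseteq J$ of size $\nu$, instance $A$ has $V$ uniform among the sets with $|V\cap A|$ odd. Let $z_0$ and $z_A$ be the optimal revenues, and put $Y=\sum_jy_j/(2m)$.

*An upper bound on $z_0$.* By Assumption 2, replacing each $P_j$ by $\min_{j'\le j}P_{j'}$ changes no choice or payment. So we may assume that prices are non-increasing. Anchor $j$ then pays $P_j$ if $P_j\le y_j$, and nothing otherwise.

If $P_j\le y_j-\beta$ for some $j$, the revenue is at most $Y-\beta/(2m)+\mu=Y$. Otherwise let $X=\{j:P_j\le y_j-2^{-\nu}\beta\}$. The anchors contribute at most $Y-\mu|X|2^{-\nu}$, and a set buyer purchases only if $V$ meets $X$. The minimum of $2^{-s}+s2^{-\nu}$ over integers $s\ge0$ is $(\nu+1)2^{-\nu}\le1$. In both cases we obtain

$$z_0\le Y+\mu\big(1-(\nu+1)2^{-\nu}\big).$$

*A lower bound on $z_A$.* Charge $y_j-2^{-\nu}\beta$ for $j\in A$ and $y_j$ for the other items. Every set $V$ of instance $A$ meets $A$. So every set buyer purchases, and pays at least $1-m\beta=1-2^{-\nu-1}$. Hence

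$$z_A\ge Y+\mu\big(1-2^{-\nu-1}-\nu2^{-\nu}\big)\ge z_0+\mu2^{-\nu-1}.$$

*The instances are hard to distinguish.* Fix any prices, and sort the items by decreasing $y_j-P_j$, breaking ties by index. A set buyer chooses the first element of $V$ in this order, the first item overall, or nothing. His choice is determined by the first element of $V$, or by the fact that $V$ is empty.

Let $\ell$ be the position of the last element of $A$. Draw $V$ uniformly, and toggle the membership of that element if $|V\cap A|$ is even. This produces a set buyer of instance $A$. The two buyers choose alike unless $V$ misses the first $\ell-1$ items, which has probability $2^{1-\ell}$. For uniform $A$, they therefore choose differently with probability at most

$$\binom m\nu^{-1}\sum_{\ell\ge\nu}\binom{\ell-1}{\nu-1}2^{1-\ell}=2\binom m\nu^{-1}.$$

Run the algorithm on instance $0$, and couple it in this way with a run on an independent uniform instance $A$. The prices of the first run are independent of $A$. So the two runs ever differ with probability at most $2\mu T/\binom m\nu\le\mu2^{-\nu-2}$.

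Payments are at most $1$, so the expected revenue of the second run is at most $Tz_0+T\mu2^{-\nu-2}$. Its regret, averaged over $A$, is therefore at least $T\mu2^{-\nu-2}=4^{-\nu-2}\,T/m^2$. ■

For fixed $\nu$ we may take $m=O(T^{1/\nu})$, which gives regret $\Omega(T^{1-2/\nu})$. As $\nu$ is arbitrary, no bound of the form $\mathrm{poly}(m)\,T^{1-c}$ with $c>0$ holds under Assumption 2 alone. These instances need not satisfy Assumption 3, and we have not determined the regret when only Assumption 1 is dropped.
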